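# Transient Limits of Decentralized Frequency Control with Saturated Commands in Low-Inertia Linearized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The per-node frequency controller of Wang, Liu, Low, Zhao and Mei enforces capacity limits by saturating its commands. We determine the transient cost of this design in their model, which has linearized swing dynamics, DC flows and first-order units. First, let a small step take the load of an area to the edge of its regulating range, with one unit still regulating. As the inertia, ties and damping-to-inertia ratio of the area vanish at a fixed swing frequency $\nu$, its tie-line deviation reaches $\nu T$ times the step, where $T$ is the time constant of that unit. This holds for all gains. When the unit is the slowest in the network, it matches an upper bound valid on every network. Second, consider any finite-dimensional Lipschitz local law with bounded commands and a nonzero linearized response to frequency, used unchanged in all areas. Over networks with inertias at least $m$ and arbitrary positive damping, its worst-case ratio of power excursion to total load variation grows at least like $m^{-1/2}$ as $m\to0$. The per-node controller attains this order. Without saturation its ratio stays bounded.

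## I. Introduction

An interconnected power system asks each control area to absorb its own load changes, so that frequency and tie-line flows return to schedule. Wang, Liu, Low, Zhao and Mei [1] achieve this *per-node balance* at least cost and without communication. Their controller clips every command to the capacity range of its unit, so capacity limits hold at all times. They prove global convergence on every network, and [2] extends the design to cooperating areas. A controller that works on every network would ideally also keep small disturbances small on every network. This paper shows how far the results of [1] can be strengthened in that direction.

Related work falls into two groups. The first gives guarantees that do not depend on the network. It includes primal-dual control [3], [4], passivity conditions [5] and scale-free linear synthesis [6]. Mo and Liu [7] enforce capacity limits during per-node balancing by projecting the rate of change of the set point, instead of clipping a command. The second group studies performance and its limits. It covers trade-offs for decentralized integrators [8], scaling under noise [9], $\mathcal H_2$ norms of secondary controllers [10] and a Bode-type integral for recovery transients [11]. These limits are not caused by saturation.

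Saturation is known to have side effects. Limiters can sustain limit cycles in power systems [12], and stable Lur'e systems can respond to periodic inputs with subharmonics [13]. It is classical that a fast oscillation can shift the mean output of a nonlinearity [14], [15]. Our constructions use this last effect, with the network supplying the oscillation. We know of no earlier sharp bound on the resulting excursions, and of no lower bound covering a general class of saturated frequency controllers.

Our results, all for the linearized model of [1] started at rest, are as follows.

1. *Upper bound:* a version of the Lyapunov function of [1] gives an explicit transient estimate for all gains (Theorem 1).
2. *Exact amplification:* in the limit of a light, weakly tied, undamped area near its capacity limit, the tie-line deviation has a closed form. It shows that the leading constant of Theorem 1 is optimal (Theorem 2).
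3. *General lower bound:* no fixed finite-dimensional Lipschitz local law with bounded commands and a nonzero linearized frequency response has a better order in the smallest inertia (Theorem 3 and Corollary 4).

Section II gives the model and Section III the results. Section IV evaluates the amplification formula, and Section V concludes. Proofs are in the appendices.

## II. Network Model

The areas $j\in N$ form a connected graph with incidence matrix $C$ and line parameters $B=\mathrm{diag}(B_e)>0$. All variables are deviations from schedule. Let $f$ be the vector of line flows and $y=Cf$ the vector of net exports. Area $j$ has frequency $\omega_j$, inertia $M_j>0$, damping $D_j>0$ and uncontrollable load $p_j$.

Each area has a set $U_j$ of two *units*, a generator and a controllable load. Their injections $x_i$ are $P^g_j$ and $-P^l_j$ in the notation of [1]. With $s_j=\sum_{i\in U_j}x_i$, the model of [1] is

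$$
\dot f=BC^T\omega,\qquad M_j\dot\omega_j=s_j-p_j-D_j\omega_j-y_j,\qquad T_i\dot x_i=-x_i+u_i. \tag{1}
$$

Here $u_i$ is the command net of the droop term, which the controller of [1] cancels. Unit $i$ has capacity range $[\underline x_i,\overline x_i]$, and $[\,\cdot\,]_i$ denotes clipping to this range. The two ranges in area $j$ add up to $[\underline s_j,\overline s_j]$.

**A1:** $\underline x_i<0<\overline x_i$ for every unit.

**A2:** Each load $p_j(t)$ is piecewise $C^1$, takes values in $[\underline s_j,\overline s_j]$, and is constant for $t<0$. The closed loop starts at its equilibrium for that constant load, with $f=0$ and $\omega=0$.

We write $\mathrm{Var}(p_j)$ for the total variation of $p_j$, including any jump at $t=0$. For a single step it is the size of the step.

## III. Transients Under Per-Node Power Balance

### A. Decentralized controller

Let unit $i$ have cost $a_ix_i^2/2$ with $a_i>0$. The controller of [1] is

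$$
\dot\lambda_j=g_j(s_j-p_j),\qquad u_i=[x_i-\gamma_iv_i]_i,\qquad v_i=a_ix_i+\omega_j+\lambda_j\quad(i\in U_j). \tag{2}
$$

The stability proof in [1] takes $\gamma_i=1/T_i$. We allow all $\gamma_i,g_j>0$, and put $\kappa_i=\gamma_i/T_i$ and $\overline T=\max_iT_i$.

Write $w=(f,\omega,x,\lambda)$. The optimal equilibrium $w^*(p)$ has $f=0$, $\omega=0$ and $x_i^*=[-\lambda_j^*/a_i]_i$, where $\lambda_j^*$ is the number of least modulus for which $s_j^*=p_j$. We measure distances in the energy norm

$$
\|w\|^2=\sum_e\frac{f_e^2}{B_e}+\sum_jM_j\omega_j^2+\sum_i\frac{x_i^2}{\kappa_i}+\sum_j\frac{\lambda_j^2}{g_j}.
$$

### B. Upper bound

The constants

$$
c_j=\max_{i\in U_j}\frac1{\kappa_i}+\max_{i\in U_j}\frac{a_i^2}{g_j}+\overline T^2g_j
$$

do not involve $M$, $D$ or $B$.

**Theorem 1.** *Suppose A1 and A2 hold. The solution of (1), (2) satisfies, for all $t\ge0$,*

$$
\Big(\|w(t)-w^*(p(t))\|^2+\overline T^2\|\dot w(t)\|^2\Big)^{1/2}\le\sum_j\Big(\frac{\overline T^2}{M_j}+c_j\Big)^{1/2}\mathrm{Var}(p_j). \tag{3}
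$$

Let $b_1$ be the sum of $B_e$ over the lines at area 1. By (3) and the Cauchy–Schwarz inequality, a single step of size $\delta$ in that area gives

$$
|y_1(t)|\le\big(\nu^2\overline T^2+b_1c_1\big)^{1/2}\delta,\qquad \nu=\sqrt{b_1/M_1}. \tag{4}
$$

The number $\nu$ is the swing frequency of area 1 against fixed neighbors.

**Remark 1 (Laws without clipping).** The *unclipped law* uses $u_i=x_i-\gamma_iv_i$. The *projected law*, as in [7], does the same but sets $u_i=x_i$ when $x_i$ is at a limit and $-v_i$ points outward. It therefore respects the capacity limits. For both laws the usual energy argument gives

$$
\|w(t)-w^*(p(t))\|\le\sum_j\sqrt{c_j}\,\mathrm{Var}(p_j), \tag{5}
$$

where $w^*$ is computed without limits for the unclipped law. The question is whether the extra term $\overline T^2/M_j$ in (3) reflects real behavior or only the proof.

### C. Exact amplification of a load step

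Fix a network with at least two areas, together with all limits, costs and gains. Suppose the two numbers $a_i\underline x_i$, $i\in U_1$, are distinct. The unit with the smaller one is the last to reach its lower limit as the load falls. Call it *marginal*, and let $T$ be its time constant.

Fix $\nu>0$, $d\ge0$ and $\eta\ge0$. For $\varepsilon\to0$, rescale area 1 and its lines so that

$$
M_1=\varepsilon,\qquad b_1=\varepsilon\nu^2,\qquad D_1/M_1\to d .
$$

At $t=0$, lower $p_1$ from $\underline s_1+(1+\eta)\delta$ to $\underline s_1+\eta\delta$, where $0<\delta=o(\varepsilon)$. Thus $\eta$ is the remaining headroom in units of the step. All other loads stay constant. Put

$$
Q=\frac{\nu^2T^2}{1+dT},\qquad \Lambda(h)=\sqrt{h^2+Q}-h,\qquad \eta'=\eta+\frac{d(1+Q)}{\nu}.
$$

**Theorem 2.** *Suppose A1 and A2 hold in this setting, with the controller (2). There is a constant $K$ such that, for every $t>0$,*

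$$
\Lambda(\eta')-\frac Kt\le\liminf_{\varepsilon\to0}\frac{y_1(t)}\delta\le\limsup_{\varepsilon\to0}\frac{y_1(t)}\delta\le\Lambda(\eta)+\frac Kt .
$$

*For $d=0$, both bounds tend to $\sqrt{\eta^2+\nu^2T^2}-\eta$ as $t\to\infty$.*

For $d=\eta=0$ the amplification is $\nu T$. If also $T=\overline T$, this equals the limit of the upper bound (4). Hence the coefficient $\overline T^2$ of $1/M_j$ in (3) cannot be reduced. The export stays near this level for arbitrarily long times as $\varepsilon\to0$, and the level does not depend on the gains. On the same data, (5) shows that the projected law has $|y_1|/\delta=O(\sqrt\varepsilon)$.

**Remark 2 (Mechanism).** The following picture is informal and is not used in the proof. After the load drops, the area swings. While its frequency is high, the clipped command lowers the marginal unit only slowly. Whenever the frequency dips below nominal, the unit is raised quickly. The unit therefore acts as a ratchet and climbs, although the load has fallen.

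### D. A lower bound for all saturated laws

We now ask whether a different design with bounded commands can do better. Let all areas have the same units and use the same local law

$$
\dot\xi_j=\Phi(\xi_j,\omega_j,p_j,y_j). \tag{6}
$$

The state $\xi_j$ is finite-dimensional. Two of its components are the injections $x_i$, which obey (1) with commands $u_i(\xi_j,\omega_j,p_j,y_j)$. The other components may be filters, integrators or anti-windup states. The function $\Phi$ does not depend on the network.

**A3:**

1. $\Phi$ is locally Lipschitz. It vanishes and is differentiable at a point $(\xi^0,0,p^0,0)$, where $\underline s<p^0<\overline s$ and the injections in $\xi^0$ sum to $p^0$.
2. The commands $u_i$ are bounded.
3. In the linearization of (6) at that point, the transfer function $H(z)$ from $\omega_j$ to $s_j$ is not identically zero.

The controller (2) satisfies A3 with $p^0=0$.

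**Definition 1.** The *worst-case gain* of the law is

$$
\Gamma(m)=\sup\frac{|s_j(t)-p^0|}{\sum_k\mathrm{Var}(p_k)} .
$$

The supremum is over connected networks with all inertias at least $m$ and any positive $D_k$ and $B_e$. It is also over nonconstant loads satisfying A2 with every area starting at $(\xi^0,p^0)$, over areas $j$, and over times at which the solution exists.

**Theorem 3.** *Suppose A1–A3 hold. There are $c,m_0>0$ such that $\Gamma(m)\ge c/\sqrt m$ for $0<m\le m_0$. More precisely:*

1. *If $\lim_{z\to\infty}zH(z)=0$, the ratio in Definition 1 is unbounded on one fixed two-area network.*
2. *Otherwise there are a fixed graph, fixed line parameters and positive constants $\mu_j,t_*,c_*,K$ with the following property. Let $M_0=D_0=1$ and $M_j=D_j=\mu_j\varepsilon^2$ for $j\ne0$. For every small $\varepsilon>0$, some loads with $\sum_k\mathrm{Var}(p_k)\le K\varepsilon$ give*

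$$
|s_1(t_*)-p^0|\ge c_*,\qquad |y_1(t_*)|\ge c_* .
$$

In the second case, vanishing load changes move an injection and an export by a fixed amount in a fixed time. The initial point need not be near a capacity limit, and the saturation may be symmetric.

**Corollary 4.** *Suppose A1 and A2 hold, and all areas use (2) with the same parameters and $p^0=0$. Then $\Gamma(m)=\Theta(m^{-1/2})$ as $m\to0$. No law satisfying A3 has a smaller order.*

**Remark 3 (Scope).** Neither A3.2 nor A3.3 can be dropped. By (5), the unclipped law has $\Gamma(m)$ bounded independently of $m$. The feedforward law $u_i=x_i^*(p_j)$ has bounded commands and $H=0$. Under it each injection is an average of past commands, so $\Gamma(m)\le2$.

Theorem 3 does not cover laws that are retuned as the inertia changes, and it allows arbitrarily small damping. The loads in its second case are specially constructed and act in many areas.

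## IV. Case Studies

Table I evaluates Theorem 2 for $T=4$ s, the time constant of area 1 in the test system of [1]. We choose a swing frequency of 0.5 Hz, so $\nu=\pi$ rad/s. The entries are limits as $\varepsilon\to0$ and then $t\to\infty$. They are not simulations, and we do not claim that the test system of [1] lies in this regime.

**Table I. Export deviation divided by the load step**

| Headroom $\eta$ | $d=0$ | $d=0.05\ \mathrm{s}^{-1}$ | Projected law |
|---|---|---|---|
| 0 | 12.6 | between 9.5 and 11.5 | 0 |
| 1 | 11.6 | between 8.7 and 10.6 | 0 |
| 10 | 6.1 | between 4.5 and 5.3 | 0 |

The amplification survives moderate damping, even with headroom ten times the size of the step.

## V. Conclusion

The convergence theorem of [1] cannot be strengthened to a transient bound that is independent of the network. A light, weakly tied area near its limit can amplify a step by the factor $\nu T$, and the worst-case gain has order $m^{-1/2}$ in the smallest inertia. Within the class A3, no redesign improves this order. Projecting the rate keeps the injections within their limits and has a network-independent bound, but it requires unbounded commands.

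## Appendix A. Proof of Theorem 1

Following [1], we add a squared distance to a gap function of Fukushima's type [16]. We keep track of the weight between them.

First let $p$ be constant. Each $x_i$ stays in its range because $u_i$ does. Put $n_i=(x_i-\gamma_iv_i-u_i)/\gamma_i$. Then

$$
\dot x_i/\kappa_i=-v_i-n_i,\qquad n_i(u_i-z)\ge0\quad\text{for all }z\in[\underline x_i,\overline x_i]. \tag{A.1}
$$

Taking $z=x_i$ gives $n_i\dot x_i\ge0$. Where $n_i\ne0$ the command is locally constant in time, so $n_i\ddot x_i=-n_i\dot x_i/T_i$ almost everywhere. Define

$$
E=\tfrac12\|w-w^*\|^2,\qquad G=\tfrac12\|\dot w\|^2+\sum_in_i\dot x_i .
$$

Both are locally Lipschitz in time. Let $n_i^*$ be the value of $n_i$ at $w^*$. The coupling terms cancel, leaving

$$
\dot E=-\omega^TD\omega-\sum_ia_i(x_i-x_i^*)^2-\sum_i(n_i-n_i^*)(x_i-x_i^*). \tag{A.2}
$$

By (A.1), $n_i^*(x_i-x_i^*)\le0$ and $n_i(u_i-x_i^*)\ge0$. Since $x_i=u_i-T_i\dot x_i$, we get $\dot E\le\sum_iT_in_i\dot x_i$. The same cancellation in the differentiated equations gives, almost everywhere,

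$$
\dot G=-\dot\omega^TD\dot\omega-\sum_ia_i\dot x_i^2+\sum_in_i\ddot x_i\le-\sum_in_i\dot x_i/T_i .
$$

Hence $V=E+\overline T^2G$ is nonincreasing.

Now let $p_j$ jump by $q$. The optimal injections in area $j$ move in the same direction, by a total of $q$. The map $\mu\mapsto\sum_{i\in U_j}[\mu/a_i]_i$ has slope at least $1/\max a_i$ until both units saturate, so $\lambda_j^*$ moves by at most $|q|\max a_i$. In $\dot w$, only $\dot\omega_j$ and $\dot\lambda_j$ jump, by $-q/M_j$ and $-g_jq$. The sum $\sum n_i\dot x_i$ does not change.

The quantity $\sqrt{2V}$ is a Euclidean norm of the triple

$$
\Big(w-w^*,\ \overline T\dot w,\ \overline T\big(2\textstyle\sum n_i\dot x_i\big)^{1/2}\Big).
$$

The jump therefore raises it by at most $|q|(\overline T^2/M_j+c_j)^{1/2}$. Since $V=0$ initially, (3) follows for piecewise constant loads. On a bounded interval, any load in A2 is a uniform limit of such loads with no larger variation. Continuous dependence on the load completes the proof. ∎

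For the two laws of Remark 1, (A.2) holds with $n_i(x_i-x_i^*)\ge0$. Thus $\dot E\le0$ for constant loads, and the same bounds on the motion of $w^*$ give (5).

## Appendix B. Proof of Theorem 2

**Step 1: Scaling.** Theorem 1 gives, uniformly in time,

$$
\|w-w^*\|+\|\dot w\|=O(\delta/\sqrt\varepsilon). \tag{B.1}
$$

In particular $\omega_1=O(\delta/\varepsilon)=o(1)$. The injections and the multiplier of area 1 also stay within $o(1)$ of their initial values.

We drop the index of the marginal unit. The other unit $i$ starts at its lower limit, and

$$
v_i=a_i\underline x_i-a\underline x+o(1)
$$

is bounded below by a positive constant. So for small $\varepsilon$ that unit stays at its lower limit, and the marginal command never reaches its upper limit. Put

$$
X=\frac{x-\underline x}\delta,\qquad Y=\frac{y_1}\delta,\qquad \Omega=\frac{\varepsilon\omega_1}\delta,\qquad \rho=-\frac{\varepsilon n}\delta .
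$$

Then $X\ge0$, $\rho\ge0$, $X+T\dot X\ge0$ and $\rho(X+T\dot X)=0$. With $d_\varepsilon=D_1/\varepsilon$,

$$
\dot\Omega=X-\eta-Y-d_\varepsilon\Omega,\qquad \dot Y=\nu^2\Omega+e_1,\qquad \frac\varepsilon\kappa\dot X=\rho-\Omega-e_2, \tag{B.2}
$$

where $e_1=-\delta^{-1}\sum_{k\ne1}B_{1k}\omega_k$ and $e_2=\varepsilon(ax+\lambda_1)/\delta$. Just after the step, $\dot\Omega=1$ and $\Omega=Y=\dot X=\rho=0$.

Since $ax^*+\lambda_1^*=0$, (B.1) shows that $e_1$, $e_2$ and $\dot e_2$ are $O(\sqrt\varepsilon)$. It also shows that $\Omega$, $\dot\Omega$, $Y$ and $\sqrt\varepsilon\dot X$ are $O(1)$. By (B.2),

$$
X=O(1),\qquad \rho=\Omega+O(\sqrt\varepsilon).
$$

All these bounds are uniform in time. Finally, $|\dot X|\le\dot X+2X/T$, so

$$
\int_0^t|\dot X|=O(1+t). \tag{B.3}
$$

**Step 2: Four identities.** Below, $o(1)$ refers to $\varepsilon\to0$, uniformly on bounded time intervals. Define

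$$
J=\int_0^t\rho X,\qquad I_0=\int_0^t\Omega^2,\qquad I_1=\int_0^t\dot\Omega^2,
$$

$$
\mathcal G=\tfrac12\Big(\dot\Omega^2+\nu^2\Omega^2+\frac\varepsilon\kappa\dot X^2\Big)+\frac{\rho X}T .
$$

We claim that

$$
Y=\nu^2\int_0^t\rho+o(1), \tag{B.4}
$$

$$
\frac{\Omega^2}2+\frac{Y^2+2\eta Y}{2\nu^2}=J-dI_0+o(1), \tag{B.5}
$$

$$
\mathcal G=\frac12-\frac J{T^2}-dI_1+o(1), \tag{B.6}
$$

$$
I_1=\Omega\dot\Omega+\frac d2\Omega^2+\frac JT+\nu^2I_0+o(1). \tag{B.7}
$$

For (B.4) and (B.5), differentiate the left sides using (B.2), and use $\Omega=\rho+o(1)$.

For (B.6), note that $\rho X/T=-\rho\dot X$, and that $\rho\ddot X=\rho X/T^2$ almost everywhere. Differentiating (B.2) then gives

$$
\dot{\mathcal G}=-\rho X/T^2-d_\varepsilon\dot\Omega^2-e_1\dot\Omega-\dot e_2\dot X .
$$

The last two terms integrate to $o(1)$, by Step 1 and (B.3).

For (B.7), integrate $\dot\Omega^2$ by parts and substitute $\ddot\Omega=\dot X-\nu^2\Omega-e_1-d_\varepsilon\dot\Omega$. By (B.3),

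$$
-\int_0^t\Omega\dot X=-\int_0^t\rho\dot X+o(1)=J/T+o(1).
$$

**Step 3: The swing decays.** By (B.6), $\nu|\Omega|\le1+o(1)$. Since $|\Omega|=\rho+o(1)$, (B.4) gives

$$
Y\ge-o(1),\qquad 0\le I_0\le Y/\nu^3+o(1). \tag{B.8}
$$

By (B.6)–(B.8), each of $J$, $I_0$ and $I_1$ is at most a constant independent of $t$, plus $o(1)$. Moreover $\int_0^t\varepsilon\dot X^2=o(1)$, by (B.3) and $\varepsilon\dot X=O(\sqrt\varepsilon)$. Hence $\int_0^t\mathcal G\le K+o(1)$, with $K$ independent of $t$.

By (B.6), $\mathcal G$ is nonincreasing up to $o(1)$. Therefore $\mathcal G(t)\le K/t+o(1)$.

**Step 4: The remaining export.** The terms $\mathcal G$, $\Omega^2$ and $\Omega\dot\Omega$ in (B.5)–(B.7) are now $O(1/t)+o(1)$. Eliminating $J$ and $I_1$ gives

$$
Q=Y^2+2\eta Y+2d\nu^2(1+Q)I_0+O(1/t)+o(1).
$$

By (B.8), and up to the same errors,

$$
Y^2+2\eta Y\le Q\le Y^2+2\eta'Y .
$$

Since $Y\ge-o(1)$ and $Q>0$, solving these inequalities proves the theorem. ∎

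## Appendix C. Proofs of Theorem 3 and Corollary 4

Let $\psi(\xi,\omega,p,y)$ be the sum of the two injection components of $\Phi$, so that $\dot s_j=\psi(\xi_j,\omega_j,p_j,y_j)$. Put

$$
\phi(\omega)=\psi(\xi^0,\omega,p^0,0).
$$

By A3, $\phi$ is bounded and locally Lipschitz, $\phi(0)=0$, and $\phi'(0)=\lim_{z\to\infty}zH(z)$.

### 1) The case $\phi'(0)=0$

Here $H(z)=hz^{-k}(1+O(1/z))$ with $h\ne0$ real and $k\ge2$. Let $H_p$ and $H_y$ be the strictly proper transfer functions from $p_j$ and $y_j$ to $s_j$.

Join two areas with equal $M,D$ by a line $B$, and apply opposite load steps $\pm\delta$. The linearized response is antisymmetric. Its Laplace transform satisfies $\hat y=2B\hat\omega/z$ and

$$
\hat s-\hat p=\frac{(Mz+D+2B/z)(H_p-1)}{Mz+D+2B(1-H_y)/z-H}\,\hat p. \tag{C.1}
$$

Choose $z_0$ of large modulus as follows.

- If $h>0$, take $z_0$ real and positive. Then $H(z_0)>0$.
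- If $h<0$, take $\arg z_0=\vartheta\in(\pi/(k+1),\pi/k)$. Then $\arg H(z_0)$ is close to $\pi-k\vartheta\in(0,\vartheta)$.

In both cases $\mathrm{Re}\,z_0>0$. For small $B>0$, the number $H(z_0)-2B(1-H_y(z_0))/z_0$ equals $Mz_0+D$ for some $M,D>0$. With these parameters the denominator of (C.1) vanishes at $z_0$. The numerator does not, because $|H_p(z_0)|<1$ and $\mathrm{Re}(Mz_0+D+2B/z_0)>0$.

The linearized step response is therefore unbounded. By A3.1, $(s_j(t)-p^0)/\delta$ converges to it on bounded intervals as $\delta\to0$. This proves part 1, and $\Gamma(m)=\infty$ for $m\le M$.

### 2) The case $\phi'(0)\ne0$

We construct a fast periodic swing on which $\dot s_1$ has nonzero mean. The swing persists as the controller states drift, so very small loads suffice to follow it. The first lemma supplies the differentiability needed for persistence.

**Lemma C.1.** *Let $\varphi(X;\zeta)$ be locally Lipschitz, and let $X^0=A\cos k\tau$ with $A>0$ and an integer $k\ge1$. Put*

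$$
\mathcal F(X;\zeta)=\int_0^\pi\varphi(X(\tau);\zeta)\cos k\tau\,d\tau,\qquad 
\mathcal Dh=\int_0^\pi\partial_X\varphi(X^0;\zeta^0)\,h\cos k\tau\,d\tau .
$$

*For every $\iota>0$, the map $X\mapsto\mathcal F(X;\zeta)-\mathcal DX$ is $\iota$-Lipschitz on a neighborhood of $X^0$ in $C^2[0,\pi]$, uniformly for $\zeta$ near $\zeta^0$.*

*Proof.* Preimages of null sets under $X^0$ are null, so $\mathcal D$ is well defined. Split both integrals with a smooth cutoff $0\le\chi\le1$ that vanishes near the zeros of $\sin k\tau$. The parts with weight $1-\chi$ have Lipschitz constants $O(\int(1-\chi))$, which we can make as small as we wish.

Let $\Psi(X;\zeta)=\int_0^X\varphi(z;\zeta)\,dz$. For $X$ near $X^0$, the derivative $X'$ does not vanish on the support of $\chi$. Integrating by parts, the remaining part of $\mathcal F$ equals

$$
-\int_0^\pi\Psi(X;\zeta)\Big(\frac{\chi\cos k\tau}{X'}\Big)'d\tau .
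$$

This is Fréchet differentiable in $X\in C^2$, with derivative continuous in $(X,\zeta)$. By dominated convergence in the original integral, its derivative at $(X^0,\zeta^0)$ is the part of $\mathcal D$ with weight $\chi$. The mean value inequality finishes the proof. ∎

**Choice of waveform.** The describing function [14] of $\phi$ is

$$
\mathcal N(A)=\frac2{\pi A}\int_0^\pi\phi(A\cos\tau)\cos\tau\,d\tau .
$$

It is differentiable for $A>0$ by Lemma C.1. It tends to $\phi'(0)\ne0$ as $A\to0$, and to $0$ as $A\to\infty$. Fix $A>0$ with $\mathcal N'(A)\ne0$.

Since $\phi$ is bounded and $\phi'(0)\ne0$, it is not affine on some interval $[-A_1,A_1]$. Thus $\phi'(A_1\cos\tau)$ is not almost everywhere constant. For some integer $k\ge1$, therefore,

$$
\int_0^\pi\phi'(A_1\cos\tau)\cos k\tau\,d\tau\ne0. \tag{C.2}
$$

Choose $\sigma\in(\frac12,1)$ so that $\theta_2:=A_1(1-\sigma)/A<\frac12$, and put

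$$
W(\tau)=A_1\cos\tau+\frac{\theta_3A}{1-\sigma k^2}\cos k\tau .
$$

By (C.2) and dominated convergence, the mean of $\phi(W)$ has a nonzero derivative in $\theta_3$ at $0$. Fix $\theta_3\in(0,\frac12)$ for which this mean is nonzero.

**The periodic swing.** The network will have area 0 and three classes $\ell=1,2,3$ of further areas, with equal states within each class. Collect the slow variables in

$$
\zeta=(\omega_0,\xi_1,y_1,\xi_2,y_2,\xi_3,y_3),
$$

and let $\zeta^0$ be their value at rest. Put $\phi_\ell(X;\zeta)=\psi(\xi_\ell,X+\omega_0,p^0,y_\ell)$, so that $\phi_\ell(\cdot\,;\zeta^0)=\phi$. With $k_2=1$ and $k_3=k$, consider

$$
\begin{aligned}
\sigma X_1''+X_1-\theta_2X_2-\theta_3X_3&=r\,\phi_1(X_1;\zeta),\\
k_\ell^{-2}X_\ell''+X_\ell&=r\,R_\ell\qquad(\ell=2,3),
\end{aligned} \tag{C.3}
$$

where $R_\ell=\phi_\ell(X_\ell;\zeta)-\mathcal N(A)X_\ell-r\theta_\ell(X_\ell-X_1)$.

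**Lemma C.2.** *For small $r>0$ and $\zeta$ near $\zeta^0$, (C.3) has a $2\pi$-periodic solution $X(\cdot\,;\zeta)$ that is Lipschitz in $\zeta$ in the $C^2$ norm. As $r\to0$, $X_1(\cdot\,;\zeta^0)\to W$ uniformly.*

*Proof.* Solve (C.3) on $[0,\pi]$ with $X(0)=\alpha\in\mathbb R^3$ and $X'(0)=0$. For $r=0$ the solution is linear in $\alpha$, with $X_\ell=\alpha_\ell\cos k_\ell\tau$ for $\ell=2,3$. At $\alpha^0=(W(0),A,A)$ it has $X_1=W$.

By Gronwall's inequality, the solution for small $r$ differs from this linear one by $O(r)$ in $C^2$. Near $(\alpha^0,\zeta^0)$, the difference also has Lipschitz constant $O(r)$ in $(\alpha,\zeta)$, in the same norm. Define

$$
S(\alpha;\zeta,r)=\Big(X_1'(\pi),\ \int_0^\pi R_2\cos k_2\tau\,d\tau,\ \int_0^\pi R_3\cos k_3\tau\,d\tau\Big).
$$

This map is continuous, is Lipschitz in $\zeta$, and vanishes at $(\alpha^0;\zeta^0,0)$. For $\ell=2,3$,

$$
S_\ell(\alpha;\zeta^0,0)=\tfrac\pi2\alpha_\ell\big(\mathcal N(\alpha_\ell)-\mathcal N(A)\big).
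$$

The Jacobian $\mathcal J$ of $S(\cdot\,;\zeta^0,0)$ at $\alpha^0$ is therefore triangular. Its diagonal entries are $-\sigma^{-1/2}\sin(\pi\sigma^{-1/2})$ and, twice, $\frac\pi2A\mathcal N'(A)$. Since $1<\sigma^{-1/2}<\sqrt2$, none is zero.

By Lemma C.1 and the $O(r)$ estimates, $\alpha\mapsto\alpha-\mathcal J^{-1}S$ is $\frac12$-Lipschitz on a small closed ball about $\alpha^0$, for all $(\zeta,r)$ near $(\zeta^0,0)$. After shrinking this last neighborhood, it maps the ball into itself. Its fixed point is a zero of $S$, is Lipschitz in $\zeta$, and tends to $\alpha^0$ as $(\zeta,r)\to(\zeta^0,0)$.

Integration by parts in (C.3) gives $(-1)^{k_\ell}X_\ell'(\pi)=rk_\ell^2S_\ell=0$ for $\ell=2,3$. Thus $X'(0)=X'(\pi)=0$, and even reflection yields the periodic solution. ∎

**The network.** Fix an integer $b>|\mathcal N(A)|$ so large that Lemma C.2 applies with $r=1/b$ and $\phi(X_1(\cdot\,;\zeta^0))$ has mean $\bar\phi\ne0$. Class 1 consists of area 1 alone, and classes 2 and 3 have $b^2$ areas each. The parameters, all positive, are as follows.

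| Area | Line to area 0 | Line to area 1 | $\mu_j$ |
|---|---|---|---|
| area 1 | $b(1-\theta_2-\theta_3)$ | none | $\sigma b$ |
| each area of class $\ell=2,3$ | $b+\mathcal N(A)$ | $\theta_\ell/b$ | $b/k_\ell^2$ |

Let $L=CBC^T$. Put $Z_0=\omega_0$, and $Z_j(\tau;\zeta)=X_\ell(\tau;\zeta)+\omega_0$ for $j$ in class $\ell$. Multiplying (C.3) by $b$ gives

$$
\mu_jZ_j''+(LZ)_j=\psi(\xi_j,Z_j,p^0,y_j),\qquad j\ne0. \tag{C.4}
$$

**The loads.** We prescribe the frequencies of the areas $j\ne0$ and read the loads off the swing equation. Let $\chi:[0,1]\to[0,1]$ be smooth, equal to 0 near 0 and to 1 near 1. Put $\tau=t/\varepsilon$ and $\zeta_q=\zeta(q\varepsilon)$. On the window $q\le\tau\le q+1$, for $q=0,1,\dots$, set

$$
\omega_j(t)=\big(1-\chi(\tau-q)\big)Z_j(\tau;\zeta_{q-1})+\chi(\tau-q)Z_j(\tau;\zeta_q),
$$

with $Z_j(\cdot\,;\zeta_{-1}):=0$. These functions are $C^2$ and vanish near $t=0$. Set $p_0=p^0$ and

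$$
p_j=s_j-y_j-\mu_j\varepsilon^2(\dot\omega_j+\omega_j),\qquad j\ne0. \tag{C.5}
$$

On each window, the remaining equations form a locally Lipschitz system for $(f,\omega_0,\xi)$, whose data are known at the start of the window. Its solution has equal states within each class. Equation (C.5) is the swing equation with $M_j=D_j=\mu_j\varepsilon^2$. By uniqueness, the constructed trajectory is the closed-loop response to the loads (C.5), which start at $p^0$.

While $(f,\omega_0,\xi)$ stays in a small fixed ball about its initial value, $\omega_j$, $\varepsilon\dot\omega_j$ and $p_j$ are bounded uniformly in $\varepsilon$. So is the derivative of $(f,\omega_0,\xi)$. Hence the construction works on an interval $[0,t_0]$ independent of $\varepsilon$, and $\zeta$ is uniformly Lipschitz in time there.

On a window with $q\ge1$, both $\zeta_{q-1}$ and $\zeta(t)$ are within $O(\varepsilon)$ of $\zeta_q$. Lemma C.2 then gives

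$$
\omega=Z(\tau;\zeta_q)+O(\varepsilon),\qquad \varepsilon^2\ddot\omega_j=Z_j''(\tau;\zeta_q)+O(\varepsilon)\quad(j\ne0).
$$

Differentiate (C.5) and use (C.4) at $\zeta_q$. For $t\ge\varepsilon$,

$$
\dot p_j=\psi(\xi_j,\omega_j,p_j,y_j)-(L\omega)_j-\mu_j\varepsilon^2(\ddot\omega_j+\dot\omega_j)=O\big(\varepsilon+|p_j-p^0|\big).
$$

On the first window, which has length $\varepsilon$, $\dot p_j=O(1)$. Gronwall's inequality gives $p_j-p^0=O(\varepsilon)$, and then $\int_0^{t_0}|\dot p_j|=O(\varepsilon)$. Hold the loads constant after $t_0$. For small $\varepsilon$ they satisfy A2, and their total variation is $O(\varepsilon)$.

**The excursion.** For $\varepsilon\le t\le t_0$, these estimates give

$$
\dot s_1=\phi\big(X_1(t/\varepsilon;\zeta^0)\big)+O(t+\varepsilon).
$$

The first term is periodic with mean $\bar\phi$, so

$$
s_1(t)-p^0=\bar\phi\,t+O(t^2+\varepsilon).
$$

By (C.5), $y_1=s_1-p^0+O(\varepsilon)$. Choose a small fixed $t_*$ and put $c_*=|\bar\phi|t_*/2$. This proves part 2. Taking $\varepsilon^2=m/\min_j\mu_j$ gives $\Gamma(m)\ge c/\sqrt m$ for small $m$, and completes the proof of Theorem 3. ∎

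### 3) Proof of Corollary 4

By A1, the controller (2) is linear near its equilibrium for $p^0=0$. Its commands are bounded, and $\phi'(0)=-\sum_{i\in U_j}\kappa_i\ne0$. So A3 holds, and Theorem 3 gives the lower bound.

For the upper bound, the Cauchy–Schwarz inequality gives $|s_j-p_j|\le(\sum_{i\in U_j}\kappa_i)^{1/2}\|w-w^*\|$. Also $|p_j|\le\mathrm{Var}(p_j)$. Theorem 1 therefore yields

$$
\Gamma(m)\le1+\Big(\sum_{i\in U_1}\kappa_i\Big)^{1/2}\Big(\frac{\overline T^2}m+c_1\Big)^{1/2}. \qquad ∎
$$
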